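# Bolt-on Differential Privacy Without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bolt-on differential privacy runs an optimizer and perturbs its output once, with noise calibrated to an $L_2$-sensitivity bound that holds for every random seed. For smooth convex losses this bound does not depend on the dimension $d$. We ask how small it can be for smooth non-convex losses, if any optimizer is allowed and only an $\alpha$-stationary point is required.

For $m\ge d$ records and $\alpha\le c/\log d$, the answer is $\sqrt d/m$, up to logarithms and powers of $\alpha$. Every dimension-free bound must grow exponentially in $1/\alpha$. Consequently, bolt-on $(\varepsilon,\delta)$-differential privacy needs about $d$ records, whereas adding noise to the gradients needs about $\sqrt d$. The lower bound holds for all algorithms, whatever their running time or access to the data.

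## 1 Introduction

Wu, Li, Kumar, Chaudhuri, Jha and Naughton [22] showed that stochastic gradient descent (SGD) can be made private without changing its code. Their *bolt-on* method has two ingredients. The first is a general lemma: it suffices to bound the distance between the outputs on neighboring datasets separately for each seed. The second is that gradient steps on smooth convex losses do not increase distances.

Only the second ingredient uses convexity. Without it, each step may double the distance between two runs, and the sensitivity bound becomes exponential. Work on private non-convex optimization has therefore used *white-box* methods, which perturb every gradient [2, 21, 23].

This leaves open whether the exponential growth belongs to gradient descent or to the problem. The lemma applies to any optimizer, and a non-convex loss may have many stationary points to choose from. Moreover, a dimension-free polynomial bound is easy to obtain *on average* over the seed. SGD needs only $O(\alpha^{-4})$ sampled records to find an $\alpha$-stationary point [13], so on a large dataset it rarely reads the one that changed. We ask whether some optimizer achieves a similar bound for *every* seed.

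We show that none does, and we determine the price in terms of the dimension. Our contributions are as follows.

- We give an optimizer with sensitivity $O\big(\alpha^{-3}\sqrt{d\ln(d/\alpha)}/m\big)$ on all smooth losses. It takes exponential time. A simpler one makes $O(\alpha^{-2})$ passes and has sensitivity $O(\alpha^{-4}d^{3/2}/m)$.
- We construct a smooth loss on which every optimizer has sensitivity at least
$$\frac{c\alpha}{m}\,\min\big\{\alpha\sqrt d,\ \sqrt m,\ 2^{c/\alpha}\big\}.$$
To our knowledge, earlier instability results for non-convex losses concern particular algorithms.
- We deduce that the sample complexity of bolt-on privacy scales as $d$ under $(\varepsilon,\delta)$-differential privacy and as $d^{3/2}$ under $\varepsilon$-differential privacy. Both exceed the white-box bounds by a factor $\sqrt d$.

Section 2 gives preliminaries. Section 3 presents and analyzes the algorithms. Section 4 proves the lower bound and compares sample complexities. Section 5 discusses related work, and Section 6 lists the remaining gaps.

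## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripted constants are fixed. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

**Non-Convex ERM.** A dataset $S=(z_1,\dots,z_m)$ has empirical risk $L_S(w)=\frac1m\sum_i\ell(w,z_i)$. For $\alpha\in(0,1/2]$, a point $w$ is *$\alpha$-stationary* if $\|\nabla L_S(w)\|\le\alpha$.

**Definition 1.** A loss is *admissible* if each $\ell(\cdot,z):\mathbb R^d\to[0,\infty)$ is 1-Lipschitz and 1-smooth (its gradient is 1-Lipschitz), and $\ell(0,z)\le1$.

**Differential Privacy.** We write $S\sim S'$ if the datasets differ in one record. A *non-adaptive algorithm* is any measurable map $A(r;S)\in\mathbb R^d$ whose seed $r$ has a law that does not depend on $S$. It may depend arbitrarily on $\ell$.

**Definition 2.** The *sensitivity* of $A$ is
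$$\Delta(A)=\sup_{S\sim S'}\sup_r\|A(r;S)-A(r;S')\|.$$
We call $A$ *$\alpha$-accurate* if, for every $S$, its output is $\alpha$-stationary with probability at least $2/3$.

**Lemma 1 (Output Perturbation [22]).** *Let $\Delta(A)\le\Delta$ and $\varepsilon,\delta\in(0,1)$. Then $A(r;S)+\kappa$ is $\varepsilon$-differentially private if $\kappa$ has density proportional to $\exp(-\varepsilon\|\kappa\|/\Delta)$. It is $(\varepsilon,\delta)$-differentially private if $\kappa\sim N\big(0,\,4\Delta^2\varepsilon^{-2}\ln(1.25/\delta)\,I_d\big)$.*

We call these releases *bolt-on mechanisms*. Put $\nu=d/\varepsilon$ in the first case and $\nu=\sqrt{d\ln(1.25/\delta)}/\varepsilon$ in the second. Standard properties of the Gamma and chi distributions, with Anderson's inequality, give
$$\mathbb E\|\kappa\|\le2\nu\Delta,\qquad \Pr\big[\|w+\kappa\|\le c\nu\Delta\big]\le\tfrac12\quad\text{for every fixed }w.\tag{1}$$

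**Gradient Descent.** Set
$$T=\lceil40/\alpha^2\rceil,\qquad R=\sqrt{60T},\qquad\sigma=\sqrt{2/(Td)},$$
and let $\Pi_R$ be the projection onto the ball of radius $R$. The next lemma is standard.

**Lemma 2 (Convergence).** *Let $\ell$ be admissible, $w_0=0$ and $w_{t+1}=w_t-\nabla L_S(w_t)-\xi_t$. Suppose that, given the past, $\xi_t$ has mean zero and $\mathbb E\|\xi_t\|^2\le2/T$. Let $t$ be independent and uniform in $\{0,\dots,T-1\}$. Then with probability at least $0.8$, the point $w_t$ is $\alpha$-stationary and $\|w_t\|\le R$.*

When $\xi_t=0$, the distance $\delta_t$ between runs on neighboring datasets obeys $\delta_{t+1}\le2\delta_t+2/m$. So gradient descent is $\alpha$-accurate with sensitivity $2^{O(1/\alpha^2)}/m$. This is our baseline.

**A Gaussian Identity.** The lower bound uses the following fact.

**Lemma 3 (Second-Order Stein Identity [6]).** *Let $\theta\sim N(0,B^2I_n)$. Let $v:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with $v$ and $Dv$ bounded. Then*
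$$\mathbb E\Big(\operatorname{div}v(\theta)-\frac{\langle\theta,v(\theta)\rangle}{B^2}\Big)^2=\frac{\mathbb E\|v(\theta)\|^2}{B^2}+\mathbb E\operatorname{tr}\big(Dv(\theta)^2\big).$$

## 3 Private Non-Convex Optimization

We give two optimizers with polynomial sensitivity. Either becomes private through Lemma 1.

### 3.1 Algorithms

The first algorithm simulates noisy gradient descent, taking the noise from its seed. For $I\subseteq[m]$, let $S\setminus I$ denote $S$ with the records indexed by $I$ deleted. Let $p_{S\setminus I}$ be the density of the transcript $y=(y_0,\dots,y_{T-1})$ of the process
$$y_t=\frac1m\sum_{i\notin I}\nabla\ell(w_t,z_i)+\sigma Z_t,\qquad w_{t+1}=w_t-y_t,\qquad w_0=0,$$
where the $Z_t$ are independent standard Gaussian vectors.

We sample from all these densities at once by correlated sampling [15]. The seed contains a unit-rate Poisson process of points $(y,v,\tau)\in\mathbb R^{dT}\times\mathbb R_+\times\mathbb R_+$. Among the points with $v\le p_{S\setminus I}(y)$, take the one with least $\tau$, and call its first coordinate $Y(S\setminus I)$. If there is no unique such point, set $Y(S\setminus I)=0$. Then $Y(S\setminus I)$ has density $p_{S\setminus I}$.

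Put $b=\sqrt T/\sigma$, $H=1000\,b\sqrt{\ln b}$ and $h=2\lfloor m/(2H)\rfloor$. Assume for now that $m\ge2H$, so that $m/(2H)\le h\le m/H$. Define $\operatorname{depth}(S\setminus I)$ as the largest $j\le h$ such that
$$Y\big(S\setminus(I\cup J)\big)=Y(S\setminus I)\quad\text{whenever }|J|\le j.$$

> **Algorithm 1: Descent with Correlated Sampling**
> 1. Draw the Poisson process and a uniform $t\in\{0,\dots,T-1\}$.
> 2. Find a set $I^*$ maximizing $\operatorname{depth}(S\setminus I)-|I|$. Call the maximum $\operatorname{score}(S)$.
> 3. Let $w_t$ be the $t$-th iterate of the transcript $Y(S\setminus I^*)$.
> 4. Return $\max\{0,\ 2\operatorname{score}(S)/h-1\}\cdot\Pi_R(w_t)$.

The second algorithm replaces correlated sampling by rounding.

> **Algorithm 2: Descent with Rounded Gradients**
> 1. Draw $T$ independent uniform shifts of the grid $\sigma\mathbb Z^d$ and a uniform $t\in\{0,\dots,T-1\}$. Set $w_0=0$.
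> 2. For $j=0,\dots,T-1$, round $\nabla L_S(w_j)$ to the nearest point $y_j$ of the $j$-th grid, and set $w_{j+1}=w_j-y_j$.
> 3. Let $\operatorname{margin}(S)$ be the least distance from any $\nabla L_S(w_j)$ to the boundary of its rounding cell.
> 4. Return $\min\{1,\ 50dT\operatorname{margin}(S)/\sigma\}\cdot\Pi_R(w_t)$.

### 3.2 Analysis

**Overview of the Analysis.** Both algorithms avoid the doubling of distances by making neighboring runs *identical* for most seeds. When the trajectory is close to changing, the output is scaled toward zero. This gives a bound for every seed.

The factor $\sqrt d$ in Algorithm 1 comes from testing only deletions. A newly inserted record could be aligned with the noise in the seed, but the records already in $S$ are nearly orthogonal to that noise. Deletions suffice because neighboring datasets agree after one deletion. Proofs omitted below are in the appendix.

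**Lemma 4.** *Algorithm 1 has sensitivity at most $4R/h$.*

*Proof.* Fix the seed, and let $S,S'$ differ at index $i$. Adding $i$ to a set $I$ lowers the depth by at most one, raises $|I|$ by at most one, and makes the two datasets equal. So the scores differ by at most 2, and the scalar factors in line 4 differ by at most $4/h$. This proves the claim if either factor is zero.

Otherwise both scores exceed $h/2$. The maximizers $I$ and $I'$ then have size at most $h/2-1$, and the corresponding depths exceed $h/2$. Therefore
$$Y(S\setminus I)=Y\big(S\setminus(I\cup I'\cup\{i\})\big)=Y(S'\setminus I').$$
The two outputs are thus multiples of the same vector, whose norm is at most $R$. ∎

**Lemma 5.** *For every $S$, we have $\operatorname{depth}(S)=h$ with probability at least $0.97$.*

On this event $I^*=\emptyset$, and the algorithm returns a projected iterate of noisy gradient descent, to which Lemma 2 applies. Its sensitivity is at most $8RH/m$. If $m<2H$, we simply return such an iterate, which has sensitivity at most $2R\le4RH/m$. This proves the following theorem.

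**Theorem 1.** *For every admissible loss there is a non-adaptive algorithm that returns an $\alpha$-stationary point with probability at least $3/4$ and has sensitivity at most $C\alpha^{-3}\sqrt{d\ln(d/\alpha)}/m$.*

With a number of passes that does not depend on $m$ or $d$, we obtain a weaker power of the dimension.

**Theorem 2 (Few Passes).** *For every admissible loss, Algorithm 2 makes $O(\alpha^{-2})$ passes, returns an $\alpha$-stationary point with probability at least $3/4$, and has sensitivity at most $C\alpha^{-4}d^{3/2}/m$.*

## 4 Lower Bound and Comparison

Our main result is the following.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $d$ and every $\alpha\le c$ there is an admissible loss on $\mathbb R^d$ such that, for every $m$, every $\alpha$-accurate non-adaptive algorithm satisfies*
$$\Delta(A)\ \ge\ \frac{c\alpha}{m}\min\big\{\alpha\sqrt d,\ \sqrt m,\ 2^{c/\alpha}\big\}.$$

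**Overview and Key Observations.** The model has two parts, $w=(s,x)$, and a record $z\in\mathbb R^n$ enters the loss only through $z+s$. Suppose that the records cluster around $\theta$, and put $a=\theta+s$.

The algorithm is free to choose $a$. However, stationarity forces $x$ to encode roughly $2^ka$ on a curled-up copy of $\mathbb R^n$, where $k$ is of order $1/\alpha$. An algorithm with low sensitivity must therefore hold $a$ almost still as $\theta$ moves. In effect, $s$ has divergence $-n$ as a function of $\theta$ wherever the algorithm succeeds.

Low sensitivity also keeps $s$ bounded. By Lemma 3, a bounded vector field can have divergence $-n$ on a constant fraction of space only if its root-mean-square directional derivative is $\Omega(\sqrt n)$.

### 4.1 The Hard Loss

The next lemma supplies the function $F$ that enforces the encoding. It also supplies a bounded correction $W$, which absorbs the slack in approximate stationarity.

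**Lemma 6 (Lock).** *For integers $n,k\ge1$ and $Q\ge2$ there are $N\le Cnk(k+\ln Q)$ and maps $F:\mathbb R^n\times\mathbb R^N\to\mathbb R$ and $W:\mathbb R^n\times\mathbb R^N\to\mathbb R^n$ with the following properties.*

1. *$F$ is $C_0k$-Lipschitz and $C_0k$-smooth, where $C_0\ge1$. Also $F\ge-k$ and $F(a,0)\le0$.*
2. *$W$ is continuously differentiable, $\|W\|\le1$ and $\|DW\|\le C$.*
3. *If $\|a\|<Q/2$ and $\|\nabla F(a,x)\|\le c_0$, then the map $(a,x)\mapsto a+W(a,x)$ has derivative of norm at most $C2^{-k}$ at that point.*

**Remark.** The proof also shows that every exact stationary point of $F$ with $\|a\|<Q/2$ is a global minimizer. The lower bound does not rely on saddle points or poor local minima.

Set
$$k=\Big\lfloor\frac{c_0}{21C_0\alpha}\Big\rfloor,\quad n=\min\Big\{\Big\lfloor\frac d{C_1k^2}\Big\rfloor,4^k\Big\},\quad B=40(2^k+2),\quad Q=30B\sqrt n.$$
Since $\ln Q=O(k)$, a large enough $C_1$ ensures $n+N\le d$. Write the first $n+N$ coordinates of $w$ as $(s,x)$. For a record $z\in\mathbb R^n$, define
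$$\ell(w,z)=\frac{F(z+s,x)+k}{C_0k}.$$
We add two special records, with losses $\sqrt{1+\|w\|^2}-1$ and $\sqrt{1+\|w-e\|^2}-1$ for a fixed unit vector $e$. If $n=0$, we use only these two. The resulting loss is admissible.

Let $S_0$ and $S_e$ consist of $m$ copies of the respective special record. Their $\alpha$-stationary points lie within $2\alpha$ of $0$ and $e$, respectively.

### 4.2 Proof of Theorem 3

Put $\Lambda=m\Delta(A)$. For each seed, any two outputs are within distance $\Lambda$. Some seed succeeds on both $S_0$ and $S_e$, so $\Lambda\ge1-4\alpha\ge1/2$. This settles the case $n=0$. We may now assume that $n\ge1$ and
$$\Lambda\le\min\{\alpha\sqrt m,\ 2^k\},$$
and it suffices to prove $\Lambda\ge c\alpha\sqrt n$.

**Fixing the Seed.** Draw $\theta\sim N(0,B^2I_n)$. Given $\theta$, draw the records of $S$ independently from $N(\theta,\alpha^2I_n/n)$. With probability at least $1/3$, the algorithm succeeds on both $S$ and $S_0$.

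Fix a seed that succeeds on $S_0$, and that succeeds on $S$ with probability at least $1/3$. We drop it from the notation. Every output now has norm at most $\Lambda+1$.

**Averaging over the Records.** Let $\bar A(\theta)=\mathbb E[A(S)\mid\theta]$, with components $\bar s$ and $\bar x$. This is a smooth function of $\theta$. The Efron–Stein inequality gives
$$\mathbb E\big[\|A(S)-\bar A(\theta)\|^2\mid\theta\big]\le\frac{\Lambda^2}{2m}.\tag{2}$$
Given $\theta$, the vector $\zeta=\frac{\sqrt n}{\alpha\sqrt m}\sum_i(z_i-\theta)$ is standard Gaussian. Differentiating the density of $S$ gives
$$\partial_{\theta_j}\bar A=\frac{\sqrt{nm}}{\alpha}\,\mathbb E\big[(A(S)-\bar A)\,\zeta_j\mid\theta\big].$$
By Bessel's inequality and (2), $\|D\bar A\|_F\le\sqrt n\,\Lambda/\alpha$. Hence the map $G(\theta)=(\theta+\bar s(\theta),\bar x(\theta))$ satisfies
$$\|DG\|_F\le K\sqrt n,\qquad\text{where }K=1+\Lambda/\alpha.\tag{3}$$

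Call $\theta$ *good* if $\|\theta\|\le10B\sqrt n$ and $\|\nabla F(G(\theta))\|\le c_0$. By the smoothness of $F$,
$$\frac{\|\nabla F(G(\theta))\|}{C_0k}\le\|\nabla L_S(A(S))\|+\|A(S)-\bar A(\theta)\|+\frac1m\sum_i\|z_i-\theta\|.$$
The last two terms have total expectation at most $2\alpha$, so their sum exceeds $20\alpha$ with probability at most $0.1$. Since $21\alpha C_0k\le c_0$,
$$\Pr[\theta\text{ is good}]\ge\tfrac13-0.1-0.01>\tfrac15.$$

**The Divergence.** Define $v(\theta)=\bar s(\theta)+W(G(\theta))$. For every $\theta$,
$$\|v\|\le\Lambda+2\le B/40,\qquad\|Dv\|_F\le CK\sqrt n.$$

The map $\theta\mapsto\theta+v(\theta)$ is $G$ followed by the map in part 3 of Lemma 6. At a good $\theta$ we have $\|\theta+\bar s(\theta)\|<Q/2$, so that part and (3) give
$$\|I_n+Dv(\theta)\|_F\le C2^{-k}K\sqrt n.$$

If $C2^{-k}K>1/2$, then $K\ge c2^k\ge c\sqrt n$. Otherwise, by Cauchy–Schwarz, every good $\theta$ satisfies
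$$\operatorname{div}v(\theta)\le-\frac n2,\qquad\frac{|\langle\theta,v(\theta)\rangle|}{B^2}\le\frac{\sqrt n}4.$$
Lemma 3 and the inequality $\operatorname{tr}(M^2)\le\|M\|_F^2$ then yield
$$\frac15\Big(\frac n4\Big)^2\le1+CK^2n,$$
and again $K\ge c\sqrt n$. Finally, $K\le2\Lambda/\alpha$ because $\Lambda\ge1/2$. Thus $\Lambda\ge c\alpha\sqrt n$. ∎

### 4.3 Comparison with White-Box Methods

**Theorem 4 (Sample Complexity).** *Let $d\ge3$ and $\alpha\le c/\ln d$. Every admissible loss has an $\alpha$-accurate bolt-on mechanism when*
$$m\ge C\alpha^{-4}\,\nu\sqrt{d\ln(d/\alpha)}.$$
*For the loss of Theorem 3, every $\alpha$-accurate bolt-on mechanism requires $m\ge c\,\alpha\,\nu\sqrt d$.*

Table 1 compares this result with the standard upper bounds. Its first row follows from Lemma 2 and composition. Its second follows from Lemmas 1 and 2, since gradient descent has sensitivity at most $2T/m$ on convex losses.

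| Method | Loss | $(\varepsilon,\delta)$-DP | $\varepsilon$-DP |
|---|---|---|---|
| White-box | Non-convex | $O(\sqrt d)$ | $O(d)$ |
| Bolt-on | Convex | $O(\sqrt d)$ | $O(d)$ |
| Bolt-on (Theorem 4) | Non-convex | $\Theta(d)$ | $\Theta(d^{3/2})$ |

**Table 1: Records needed for an $\alpha$-stationary point.** The factor $1/\varepsilon$, logarithms and powers of $\alpha$ are omitted.

## 5 Related Work

Output perturbation for convex risk minimization was developed in [10, 22] and refined in [12, 20, 23]. Zhang et al. [23] use it for convex losses and switch to gradient noise for non-convex ones. Theorem 4 shows that no change of optimizer would have matched the dimension dependence of gradient noise.

Hardt, Recht and Singer [14] bound the stability of non-convex SGD in expectation, using rapidly decreasing steps. The closest negative results show that gradient descent [9] and SGD [24] can be unstable on non-convex losses. For convex losses, there are instability bounds for accelerated descent [3] and non-smooth SGD [5], and reproducibility bounds under inexact oracles [1]. Theorem 3 assumes neither an update rule nor an oracle model.

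Our proofs use several existing ideas. Correlated sampling turns private algorithms into replicable ones [7], and a related $\sqrt d$ barrier connects replicability with tilings [16]. The scores in Section 3 follow the distance-to-instability principle [11], and testing deletions follows [17, 19]. Tapering near the boundary of a random partition is standard in Lipschitz extension [18]. The embedding in Appendix A.4 is a form of random projection of manifolds [4], and its gated chain is inspired by Carmon et al. [8].

## 6 Conclusion and Future Work

Dropping convexity costs bolt-on privacy a factor $\sqrt d$, up to logarithms and powers of $\alpha$. It also separates worst-case from average-case stability exponentially in $1/\alpha$.

Several gaps remain. The best dimension-free value of $m\Delta$ lies between $2^{\Omega(1/\alpha)}$ and $2^{O(1/\alpha^2)}$. Our sensitivity bounds do not match in their powers of $\alpha$, or when $m\ll d$. We do not know whether Theorem 1 can be attained in polynomial time. Finally, Theorem 4 concerns mechanisms that release the perturbed vector as the model, as in [22], and does not cover arbitrary decoding of that vector.

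## Appendix A: Proofs

### A.1 Proof of Lemma 2

Smoothness gives
$$\mathbb EL_S(w_{j+1})\le\mathbb EL_S(w_j)-\tfrac12\mathbb E\|\nabla L_S(w_j)\|^2+1/T.$$
Summing, we get $\sum_{j<T}\mathbb E\|\nabla L_S(w_j)\|^2\le4$, and hence $\sum_{j<T}\mathbb E\|w_{j+1}-w_j\|^2\le6$. So $\mathbb E\|\nabla L_S(w_t)\|^2\le\alpha^2/10$, and Cauchy–Schwarz gives $\mathbb E\|w_t\|^2\le6T=R^2/10$. Apply Markov's inequality to both. ∎

### A.2 Proof of Lemma 5

Let $p_{\min}$ and $p_{\max}$ be the pointwise minimum and maximum of $p_{S\setminus J}$ over $|J|\le h$. The earliest Poisson point under the graph of $p_{\max}$ is uniformly distributed in that region. If it also lies under the graph of $p_{\min}$, all the samples agree. Thus
$$\Pr[\operatorname{depth}(S)=h]\ge\frac{\int p_{\min}}{\int p_{\max}}.$$

Draw a transcript from $p_S$, and put
$$g_{i,t}=\frac{\nabla\ell(w_t,z_i)}{\sigma m},\qquad X_i=\sum_t\langle g_{i,t},Z_t\rangle.$$
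Each $g_{i,t}$ is determined before $Z_t$ is drawn, so $\mathbb Ee^{\lambda X_i}\le e^{\lambda^2b^2/(2m^2)}$ for all real $\lambda$. Moreover,
$$\ln\frac{p_{S\setminus J}}{p_S}=-\sum_{i\in J}X_i-\frac12\sum_t\Big\|\sum_{i\in J}g_{i,t}\Big\|^2.$$

Let $M$ be the sum of the $h$ largest values of $|X_i|$, and let $\eta=b/H\ge hb/m$. For $|J|\le h$, the log-ratio lies in $[-M-\eta^2/2,\,M]$. For $\lambda\ge1$, convexity of the exponential gives
$$\mathbb Ee^{\lambda M}\le\frac1h\sum_{i=1}^m\mathbb Ee^{\lambda h|X_i|}\le4H\,e^{\lambda^2\eta^2/2}.$$

Since $b\ge28$, we have $\ln(4H)\le4\ln b$, and so $\eta^2\ln(4H)\le4\cdot10^{-6}$. Taking $\lambda=100\ln(4H)$ and applying Jensen's inequality gives $\mathbb Ee^M\le e^{0.011}$. It follows that $\mathbb Ee^{-M}\ge e^{-0.011}$. The ratio of the two integrals is therefore at least $e^{-0.022-\eta^2/2}\ge0.97$. ∎

### A.3 Proof of Theorem 2

Given the past, each rounding error is uniform on $[-\sigma/2,\sigma/2]^d$, so Lemma 2 applies. A union bound over the $dT$ rounded coordinates shows that $\operatorname{margin}(S)<\sigma/(50dT)$ has probability at most $0.04$. The success probability is therefore at least $0.76$.

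Now fix the seed and $S\sim S'$. At any common point, the two gradients differ by at most $2/m$. If the runs round identically throughout, they have the same iterates, and their margins differ by at most $2/m$. Otherwise, at the first disagreement a cell boundary separates the two gradients, so both margins are at most $2/m$. In either case the outputs differ by at most
$$\frac{200RdT}{\sigma m}\le\frac{C\alpha^{-4}d^{3/2}}m.\qquad∎$$

### A.4 Proof of Lemma 6

We first curl a large ball into a bounded set while keeping distant points apart.

**Lemma 7.** *For $n\ge1$ and $P\ge2$ there are $p\le Cn\ln P$ and a smooth map $\psi:\mathbb R^n\to\mathbb R^p$ such that, whenever $\|u\|,\|u'\|\le P$,*
$$\|D^j\psi(u)\|\le C_2\quad(0\le j\le3),\qquad\|D\psi(u)v\|\ge\tfrac14\|v\|\quad(v\in\mathbb R^n),$$
$$\|\psi(u)-\psi(u')\|\ge\tfrac18\min\{1,\|u-u'\|\}.$$

*Proof.* Let the coordinates of $\sqrt p\,\psi$ be independent copies of
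$$e^{-\|u\|^2/2}\sum_{\beta\in\mathbb N^n}\gamma_\beta\,\frac{u^\beta}{\sqrt{\beta!}},$$
where the $\gamma_\beta$ are independent standard Gaussians. This field is almost surely entire and has covariance $e^{-\|u-u'\|^2/2}$. Its spectral measure is standard Gaussian. Hence a derivative along $j$ unit vectors has variance at most $(2j-1)!!\le2^jj!$, and the variance is 1 when $j=1$. We use the tail bounds
$$\Pr[\chi_p>t\sqrt p]\le e^{-p(t-1)^2/2}\quad(t\ge1),\qquad\Pr[\chi_p<\sqrt p/2]\le e^{-p/8}.$$

Let $\mathcal N$ be an $\eta$-net of the ball with at most $(3P/\eta)^n$ points, where $\eta\le1$ is a small absolute constant chosen below. The norm of a $j$-linear map is at most twice its maximum over $j$-tuples from a $1/(2j)$-net of the unit sphere. Such a net can be chosen with at most $(5j)^{nj}$ tuples.

Take $t=2^{j+1}$ and $p=\lceil C(\eta)\,n\ln P\rceil$, and apply a union bound. With positive probability, the following hold for all $j\ge0$, all $u_0,u_0'\in\mathcal N$, and all $v_0$ in an $\eta$-net of the sphere:
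$$\|D^j\psi(u_0)\|\le4\cdot3^j\sqrt{j!},\qquad\|D\psi(u_0)v_0\|\ge\tfrac12,$$
$$\|\psi(u_0)-\psi(u_0')\|\ge0.4\min\{1,\|u_0-u_0'\|\}.$$
Fix such a $\psi$. Expanding around the nearest point of $\mathcal N$ gives, for $j\le3$,
$$\|D^j\psi(u)\|\le\sum_{i\ge0}\frac{4\cdot3^{i+j}\sqrt{(i+j)!}}{i!}\le C_2,$$
where $C_2$ does not depend on $\eta$.

For small $\eta$ and any unit vector $v$, we get $\|D\psi(u)v\|\ge\frac12-2C_2\eta\ge\frac14$. Taylor's theorem now proves the last claim when $\|u-u'\|\le1/(4C_2)$. For larger distances,
$$\|\psi(u)-\psi(u')\|\ge0.4\min\{1,\|u-u'\|-2\eta\}-2C_2\eta,$$
which suffices for small $\eta$. ∎

**Inverting the Embedding.** Apply Lemma 7 with $P=2^{k+2}Q$. Let $\rho\le1/32$ be a small absolute constant, and define the open tube
$$\mathcal T=\{x:\ \|x-\psi(u)\|<\rho\text{ for some }\|u\|<P-1\}.$$
For such $x$ and $u$, every minimizer of $\frac12\|x-\psi(\cdot)\|^2$ over the ball of radius $P$ lies within $16\rho$ of $u$. On that neighborhood, the Hessian satisfies
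$$\mathcal H=D\psi^\top D\psi-\langle x-\psi,D^2\psi\rangle\succeq\big(\tfrac1{16}-C\rho\big)I_n\succeq\tfrac1{32}I_n.$$
So there is a unique minimizer $\pi(x)$. By the implicit function theorem, $\pi$ is smooth on $\mathcal T$, with $D\pi=\mathcal H^{-1}D\psi^\top$. This formula and its derivative bound $\|D\pi\|$ and $\|D^2\pi\|$ by constants independent of $\rho$.

Since $\pi(\psi(u))=u$, we may fix $\rho$ so small that
$$\|D\pi(x)D\psi(u)-I_n\|\le\tfrac14\quad\text{whenever }\|x-\psi(u)\|<\rho\text{ and }\|u\|<P-1.\tag{4}$$

**The Construction.** Let $N=pk$ and $x=(x_1,\dots,x_k)$, with $x_t\in\mathbb R^p$. For $\|a\|<Q$, define recursively
$$u_1=a,\qquad e_t=x_t-\psi(u_t),\qquad u_{t+1}=2\pi(x_t)\ \text{ provided }\|e_t\|<\rho.$$
The recursion stops at the first $t$ with $\|e_t\|\ge\rho$. Call $t$ *intact* if $e_t$ is defined and $\|e_t\|<\rho$. For intact $t$ we have $\|u_{t+1}-2u_t\|\le32\rho\le1$, and therefore
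$$\|u_{t+1}-2^ta\|\le2^t.\tag{5}$$
In particular, every $u_t$ has norm below $P-1$, so the recursion is well defined.

Fix a smooth non-increasing function $g$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1/2,\infty)$. For $0\le t\le k$, define the gate
$$\Gamma_t=g\big(\|a\|^2/Q^2\big)\cdot g\Big(\rho^{-2}\sum_{j\le t}\|e_j\|^2\Big),$$
and set $\Gamma_t=0$ if one of these $e_j$ is undefined. Let $q:\mathbb R^p\to[0,\infty)$ be the radial function with $q(0)=0$ and radial derivative $\min\{1,(\|x\|-C_2-1)_+\}$. It is 1-Lipschitz and 1-smooth. Define
$$F(a,x)=-\sum_{t=1}^k\Gamma_{t-1}\exp(-\|e_t\|^2)+\sum_{t=1}^kq(x_t),$$
$$W(a,x)=\Gamma_k\cdot\big(2^{-k}u_{k+1}-a\big),$$
where any term with a zero gate is zero.

**Parts 1 and 2.** Where it is defined, $e_t$ depends only on $x_t$ and $x_{t-1}$, with $a$ in place of $x_0$. Hence the map $(a,x)\mapsto(e_1,\dots,e_t)$ has first and second derivatives bounded by absolute constants.

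Each gated term of $F$ is a function of $(a,e_1,\dots,e_t)$ with bounded value, gradient and Hessian. Its support is a closed subset of the open set on which $e_1,\dots,e_t$ are defined. So each term is globally $C$-Lipschitz and $C$-smooth. Summing gives the regularity in part 1, and the bounds $F\ge-k$ and $F(a,0)\le0$ are immediate. The same reasoning, together with (5), gives part 2.

**Part 3.** Let $\|a\|<Q/2$ and $\omega=\|\nabla F(a,x)\|\le c_0$. Put $\omega_t=\|\nabla_{x_t}F\|$. The idea is that stationarity in $a$ removes the force along the embedded manifold at the first link, and doubling then keeps that force small at every later link.

Locally, the first sum in $F$, with its minus sign, is a function of the defined $e_t$ that is non-decreasing in each $\|e_t\|^2$. Its partial gradient in $e_t$ therefore has the form
$$f_t=\lambda_te_t,\qquad\lambda_t\ge2\Gamma_{t-1}\exp(-\|e_t\|^2).$$
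Put $\tau_t=D\psi(u_t)^\top f_t$ and $\tau_{k+1}=0$. For intact $t$ we have $\nabla q(x_t)=0$, so the chain rule gives
$$\nabla_aF=-\tau_1,\qquad\nabla_{x_t}F=f_t-2D\pi(x_t)^\top\tau_{t+1}\quad(t\text{ intact}).\tag{6}$$
Multiply the second identity by $D\psi(u_t)^\top$ and use (4). We obtain
$$\|\tau_{t+1}\|\le\tfrac23\|\tau_t\|+C\omega_t.$$
Since $\|\tau_1\|\le\omega$ and $\sum_t\omega_t^2\le\omega^2$, Minkowski's inequality gives $\sum_t\|\tau_t\|^2\le C\omega^2$. Substituting into (6),
$$\sum_{t\text{ intact}}\|f_t\|^2\le C\omega^2.\tag{7}$$

We now show by induction that every index is intact and every gate equals 1, provided $c_0$ is small. We have $\Gamma_0=1$. Suppose that $\Gamma_0=\dots=\Gamma_{t-1}=1$.

If $\|e_t\|\ge\rho$, then $\Gamma_t,\dots,\Gamma_k$ vanish near $(a,x)$, and
$$\nabla_{x_t}F=2\exp(-\|e_t\|^2)\,e_t+\nabla q(x_t).$$
These two vectors have non-negative inner product, because $\nabla q(x_t)\ne0$ implies $\|x_t\|>\|\psi(u_t)\|$. If $\|x_t\|\ge C_2+2$, the second vector has norm 1. Otherwise $\rho\le\|e_t\|\le2C_2+2$, and the first has norm at least an absolute constant. Both cases contradict $\omega\le c_0$.

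So $t$ is intact, and $\lambda_j\ge1$ for all $j\le t$. By (7),
$$\sum_{j\le t}\|e_j\|^2\le C\omega^2\le\rho^2/8.$$
Hence $\Gamma_t=1$ on a neighborhood of $(a,x)$, which completes the induction.

Near $(a,x)$ we thus have $a+W(a,x)=2^{1-k}\pi(x_k)$, whose derivative has norm at most $C2^{-k}$. If $\omega=0$, then every $e_t$ vanishes and $F=-k$, which proves the remark following the lemma. ∎

### A.5 Proof of Theorem 4

For the upper bound, apply Theorem 1 with accuracy $\alpha/2$. The condition on $m$ ensures $24\nu\Delta\le\alpha/2$. By (1), $\|\kappa\|\le\alpha/2$ with probability at least $11/12$. By smoothness, the release is $\alpha$-stationary with probability at least $3/4-1/12=2/3$.

For the lower bound, consider an $\alpha$-accurate bolt-on mechanism calibrated to $\Delta$. On $S_0$, its release has norm at most $2\alpha$ with probability at least $2/3$. By (1), this forces $\nu\Delta\le C\alpha$.

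Now regard $\kappa$ as part of the seed. The release is then an $\alpha$-accurate non-adaptive algorithm with sensitivity at most $\Delta$. The assumption on $\alpha$ makes the exponential term in Theorem 3 at least $\sqrt d$, so
$$m\ge c\,\nu\min\{\alpha\sqrt d,\ \sqrt m\}.$$
Thus either $m\ge c\alpha\nu\sqrt d$ or $m\ge c\nu^2$. Since $\nu\ge c\sqrt d$, the claimed bound holds in both cases. ∎
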